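\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\K{\mathcal K}
\def\T{\mathcal T}
\def\E{\mathbb E}
\def\G{\mathbb G}
\def\R{\mathbb R}
\def\ep{\varepsilon}
\def\ph{\varphi}
\def\op{o_{\mathbb P}}
\def\Op{O_{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Almost everywhere central limit theorems for polymeans]{Almost Everywhere Central Limit Theorems for Polymeans in Finite-Dimensional Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fr\'echet means and polymeans are projections of a distribution onto skeleta of Wasserstein space. They can be non-unique, converge slowly, or have non-Gaussian limits. We show that such behavior is exceptional, even in spaces with no differentiable structure.

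Let a compact metric space carry a non-atomic probability measure which gives balls of radius $r\le1$ mass at least $cr^D$. For almost every distribution under a Dirichlet process with this base measure, the $q$-mean with exponent $p\ge1$ is unique, and the $p$-th power of the distance function to the empirical $q$-mean is asymptotically normal in $L^2$ at rate $\sqrt n$. The limit may be degenerate and has dimension at most $qD$. No curvature bound or stratification is needed.

These distributions are discrete. On finite-dimensional Alexandrov spaces, proper geodesically complete spaces of curvature bounded above, and proper Euclidean polyhedra, we prove asymptotic normality for almost every small perturbation of an arbitrary distribution with $2p$ moments. The perturbations may have densities, and the rescaled centers converge to a Gaussian vector in a Euclidean part of the tangent cone. The bootstrap is consistent in both settings.
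\end{abstract}

\maketitle

\section{Introduction}

Harms, Michor, Pennec, and Sommer \cite{HMPS} proposed to study Fr\'echet means and $k$-means through the geometry of the space of samples. In their framework a $q$-mean, or polymean, of a distribution $P$ is a nearest point to $P$ in the $q$-skeleton of $p$-Wasserstein space, which consists of the distributions with at most $q$ support points. Their definitions and their consistency theorem apply to path-metric spaces. Their theorems on uniqueness and asymptotic normality, however, require a Riemannian manifold, and the latter also assumes a non-degenerate Hessian. They conjecture that uniqueness and convergence rates are governed, in greater generality, by the medial axis of the skeleton and by convexity properties of the distance to it.

This paper shows that the distance to the skeleton has enough regularity to yield a central limit theorem (CLT) at almost every distribution, whether or not the underlying space has any regularity of its own. The reason is that the $p$-th power of this distance is concave under mixtures of distributions. We differentiate with respect to the distribution, so that no derivatives on the space are needed.

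\subsection{Background}

The classical CLTs for $k$-means \cite{Pollard} and for means on manifolds \cite{BP} assume that the population minimizer is unique and has a non-degenerate Hessian. Contributions of the cut locus to this Hessian are computed in \cite{HLW}. Neither assumption is automatic. Means can be smeary, that is, converge more slowly than $n^{-1/2}$ \cite{EH}, and non-uniqueness can occur on a dense set of distributions \cite{HL}. For a fixed sample size on a manifold, almost every sample has a unique mean \cite{AM}; see also \cite{GJS} and \cite[Lemma~5.3]{HMPS}.

On singular spaces, means can stick to lower strata and have non-Gaussian limits \cite{Sticky}. Mattingly, Miller, and Tran \cite{MMT} describe the limits on smoothly stratified spaces of curvature bounded above, under hypotheses on the distribution. For curvature bounded below, Le Gouic, Paris, Rigollet, and Stromme \cite{LPRS} obtain the rate $n^{-1/2}$ when geodesics from the mean to the data can be extended. First-order properties of means in such spaces are studied in \cite{LPRS,LH}. In general metric spaces, consistency of $k$-means is well understood \cite{Jaffe}, but I know of no CLT that dispenses with all smoothness, curvature, and growth conditions.

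Our starting point is borrowed from finite-dimensional optimization. Alexandrov's theorem implies that Euclidean metric projections are differentiable almost everywhere \cite{Asplund}, and that almost every linear perturbation of a convex problem has quadratic growth \cite{DL}. Together with the delta method, this circle of ideas covers distributions on a fixed finite set with generic weights. Sampling from a distribution of infinite support perturbs it in infinitely many directions at once, and Alexandrov's theorem gives no uniformity over these directions. Most of our work goes into this difficulty.

\subsection{Overview and results}

We represent centers $z=(z_1,\dots,z_q)$ by their \emph{profile} $f_z=\min_l d(\cdot,z_l)^p$, where $p\ge1$. Profiles are functions, so it makes sense to ask whether they are asymptotically normal in $L^2(P)$. Section~\ref{s:def} makes this precise, and Section~\ref{s:crit} gives a criterion in terms of reweightings of $P$.

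The first main result is Theorem~\ref{t:A}. Let $M$ be compact, with a non-atomic probability measure $\nu$ such that $\nu(B(x,r))\ge cr^D$ for $r\le1$. For almost every $P$ under a Dirichlet process with base measure $\nu$, the population profile $f_0$ is unique, and the empirical profiles $f_n$ satisfy
\[
\sqrt n\,(f_n-f_0)\Rightarrow\sum_{l=1}^r\lambda_lN_lv_l,
\qquad
n\,P(f_n-f_0)\Rightarrow\frac12\sum_{l=1}^r\lambda_lN_l^2 .
\]
Here $0\le r\le qD$, the $\lambda_l$ are positive, the $v_l$ are orthonormal in $L^2(P)$, and the $N_l$ are independent standard normal variables. The theorem covers compact stratified spaces of finite box dimension, compact Finsler and sub-Riemannian manifolds, compact $\mathrm{RCD}(K,N)$ spaces, and self-similar fractals alike. Stickiness is not excluded: it appears as a small value of $r$.

The second main result, Theorem~\ref{t:B}, applies to distributions which need not be discrete. It assumes a mild first-order regularity of distance functions. Starting from \emph{any} distribution with $2p$ moments, we add a sequence of small bumps with random weights. The CLT then holds almost surely, and the centers converge at rate $n^{-1/2}$ in the metric of $M$. This notion of genericity is modeled on prevalence \cite{HSY}.

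Section~\ref{s:cones} verifies the regularity for manifolds, Alexandrov spaces, geodesically complete spaces of curvature bounded above, and polyhedra. These include Kendall's shape spaces, tree spaces, and open books. The limit is identified with a Gaussian vector in the tangent cone (Theorem~\ref{t:cone}). On an $m$-dimensional Alexandrov space with $p\ge2$, it is non-degenerate of dimension $qm$ (Corollary~\ref{c:alex}).

The appendix states the standard tools that we use.

\subsection{Open problems and future work}

Our theorems concern almost every distribution and do not decide whether a given one is exceptional. They treat the centers of polymeans, but not their weights. We use concavity along mixtures, so the conjectured link to Wasserstein geodesics and the Ma--Trudinger--Wang condition \cite{HMPS} is not settled here. It also remains open whether some form of Theorem~\ref{t:A} holds for distributions with a non-atomic part when no regularity of $M$ is assumed.

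\section{Polymeans and reweighting}\label{s:def}

Throughout this section and the next, $(M,d)$ is a proper metric space with infinitely many points, $o\in M$, $p\in[1,\infty)$, and $q\in\mathbb N_{>0}$. The distribution $P$ has full support and a finite moment of order $2p$. We write $Pf=\int f\,dP$, and $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(P)$. The space $M^q$ carries the maximum metric.

\begin{definition}[Profiles and polymeans]
The \emph{profile} of $z\in M^q$ is $f_z=\min_l d(\cdot,z_l)^p$, and $\K$ is the set of all profiles. A \emph{$q$-mean} of $P$ is a minimizer of $Pf$ over $f\in\K$.
\end{definition}

A profile determines its set of centers, which is its zero set. The minimum of $Pf$ is the $p$-th power of the Wasserstein distance from $P$ to the $q$-skeleton. Thus, these are the unweighted $q$-means of \cite{HMPS}, except that centers are allowed to coincide. For $y,y'$ in a bounded subset of $M^q$,
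\begin{equation}\label{e:lip}
|f_y-f_{y'}|\le C\,d(y,y')\,F,\qquad F=(1+d(o,\cdot))^p\in L^2(P).
\end{equation}

We let $P_n$ denote either the empirical law of $n$ independent observations from $P$, or the empirical law of a bootstrap resample of size $n$ drawn from these observations. In both cases we put $\G_n=\sqrt n(P_n-P)$, and probabilities refer to all sources of sampling randomness. Then
\begin{equation}\label{e:var}
\E\,\G_n(v)^2\le2\|v\|^2,\qquad v\in L^2(P).
\end{equation}
We write $f_n$ for an arbitrary measurable selection of $q$-means of $P_n$.

\begin{lemma}[Existence and consistency]\label{l:cons}
The distribution $P$ has a $q$-mean, and every $q$-mean has $q$ distinct centers. Suppose that the $q$-mean $f_0=f_z$ is unique. Then $P(f_y-f_0)\to0$ implies $y\to z$, and the centers of $f_n$ converge to $z$ in probability, both up to relabeling.
\end{lemma}

\begin{proof}
This is the usual compactness argument. If $Pf_y\le P\,d(o,\cdot)^p+1$, then some center of $y$, say $y_1$, lies in a fixed closed ball. With probability tending to one, the same holds for $f_n$. Let the other centers range over the one-point compactification of $M$, and ignore centers at infinity. On the resulting compact parameter space, $y\mapsto f_y(x)$ is continuous and bounded by $CF(x)$. Hence $Pf_y$ is continuous and attains its minimum. A minimizer has $q$ distinct finite centers, because any additional center strictly lowers the cost. Finally, the family has finite $L^1(P)$-bracketing numbers, with brackets bounded by $CF$. So $\sup_y|(P_n-P)f_y|\to0$ in probability by \eqref{e:var}, and the remaining claims follow.
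\end{proof}

\begin{definition}[Asymptotic normality]\label{d:an}
The $q$-means are \emph{asymptotically normal at $P$ with rank $r\ge0$} if $P$ has a unique $q$-mean $f_0$, and there are $\lambda_1,\dots,\lambda_r>0$ and orthonormal functions $v_1,\dots,v_r\in L^2(P)$ of mean zero such that
\begin{align}
\sqrt n\,(f_n-f_0)&=-\sum_{l=1}^r\lambda_l\,\G_n(v_l)\,v_l+\op(1)\quad\text{in }L^2(P),\label{e:an}\\
n\,P(f_n-f_0)&=\frac12\sum_{l=1}^r\lambda_l\,\G_n(v_l)^2+\op(1),\label{e:chi}
\end{align}
for both choices of $P_n$ and every selection $f_n$.
\end{definition}

For the empirical law, the Euclidean CLT turns these expansions into the limits stated in the introduction. Subtracting the two versions of \eqref{e:an} reduces the bootstrap for $f_n$ to the bootstrap for the mean of $(v_1,\dots,v_r)$. Thus, the definition includes consistency of the bootstrap in probability.

\begin{definition}[Reweighting remainder]
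Let $f_0$ be the unique $q$-mean of $P$. For a bounded measurable function $\ph$, put
\[
R(\ph)=\sup_{g\in\K-f_0}\big(-Pg-\ip\ph g\big).
\]
\end{definition}

This is the cost saved by recomputing the $q$-mean after $P$ has been reweighted to $(1+\ph)P$. The function $R$ is convex and non-negative. For $\|\ph\|_\infty<1$, the supremum is finite and attained.

\begin{lemma}[Duality]\label{l:dual}
Every $g\in\K-f_0$ satisfies
\begin{equation}\label{e:dual}
Pg\ge-s\ip\ph g-R(s\ph),\qquad s\in\R.
\end{equation}
If $g$ attains the supremum in $R(\ph)$, then $Pg\le R(2\ph)$.
\end{lemma}

\begin{proof}
The first claim restates the definition. For the second, $R(2\ph)\ge-Pg-2\ip\ph g=Pg+2R(\ph)\ge Pg$.
\end{proof}

\section{A criterion for asymptotic normality}\label{s:crit}

In this section, $P$ has a unique $q$-mean $f_0$.

\begin{definition}[Admissible sequences]
A sequence $u_m=g_m/\ep_m$ is \emph{admissible} if $g_m\in\K-f_0$, $0<\ep_m\to0$, and $Pg_m=O(\ep_m^2)$. We write $L$ for the linear span of all $L^2(P)$-limits of admissible sequences, and
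\[
S_n(c)=\{\sqrt n\,g:\ g\in\K-f_0,\ Pg\le c/n\}.
\]
\end{definition}

The space $L$ will take the place of a tangent space. Its elements have mean zero, since $Pu_m=O(\ep_m)$. Moreover,
\begin{equation}\label{e:ker}
R(s\ph)=o(s^2)\ \text{as }s\to0\quad\Longrightarrow\quad\ph\perp L.
\end{equation}
Indeed, let $u$ be the limit of an admissible sequence. Then \eqref{e:dual} with $s=\sigma\ep_m$ shows that $-\sigma\ip\ph u$ is bounded above uniformly in $\sigma\in\R$.

\begin{theorem}[Criterion]\label{t:crit}
Let $\Phi$ be a linear space of bounded measurable functions, and assume the following.
\begin{enumerate}
\item The limit $Q(\ph)=\lim_{s\to0}s^{-2}R(s\ph)$ exists and is a quadratic form on $\Phi$.
\item Every admissible sequence has a convergent subsequence in $L^2(P)$. The space $L$ is finite-dimensional, and no non-zero element of $L$ is orthogonal to $\Phi$.
\item We have $P(f_n-f_0)=\Op(1/n)$ and, for every $c>0$,
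\[
\sup_{u\in S_n(c)}|\G_n(u-\Pi u)|=\op(1),
\]
where $\Pi$ is the orthogonal projection onto $L$.
\end{enumerate}
Then the $q$-means are asymptotically normal at $P$, and the $v_l$ form a basis of $L$.
\end{theorem}

\begin{proof}
By (2), the sets $S_n(c)$ are bounded uniformly for large $n$, and
\begin{equation}\label{e:flat}
\sup_{u\in S_n(c)}\|u-\Pi u\|\to0.
\end{equation}
Also by (2), there is a subspace $\Phi_0\subseteq\Phi$ which $\Pi$ maps bijectively onto $L$.

We first identify $Q$. Let $g_\ep$ attain the supremum in $R(\ep\ph)$. By Lemma~\ref{l:dual} and (1), $g_\ep/\ep$ is admissible along every sequence $\ep\downarrow0$. If $\ph'\in\Phi$ and $\ph-\ph'\perp L$, then
\[
\ep^{-2}R(\ep\ph)\le\ep^{-2}R(\ep\ph')+|\ip{\ph-\ph'}{g_\ep/\ep}|,
\]
and the last term tends to zero. By symmetry, $Q(\ph)$ depends only on $\Pi\ph$. Therefore $Q(\ph)=\frac12\ip{A\ph}\ph$ for a non-negative symmetric operator $A=\Pi A\Pi$. By \eqref{e:ker}, $A$ is positive definite on $L$. Let $v_l$ be an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_l$.

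Next we replace sampling by reweighting. Define $\gamma_n\in\Phi_0$ by $\Pi\gamma_n=\sum_l\G_n(v_l)v_l$. This sequence is tight by \eqref{e:var}. For $g\in\K-f_0$ and $u=\sqrt n\,g$, put $J_n(g)=nPg+\ip{\gamma_n}u$. Then
\[
nP_ng-J_n(g)=\G_n(u-\Pi u)-\ip{\gamma_n}{u-\Pi u},
\]
which is $\op(1)$ uniformly over $u\in S_n(c)$, by (3) and \eqref{e:flat}. The minimum of $J_n$ is $-Q_n(\gamma_n)$, where $Q_n(\ph)=nR(\ph/\sqrt n)$. The convex functions $Q_n$ converge to $Q$ locally uniformly on $\Phi_0$. By Lemma~\ref{l:dual}, a minimizer $g$ of $J_n$ satisfies $nPg\le Q_n(2\gamma_n)=\Op(1)$. By (3), the minimizer $f_n-f_0$ of $P_ng$ satisfies the same bound. Comparing the two minimizers gives
\begin{equation}\label{e:J}
J_n(f_n-f_0)=-Q(\gamma_n)+\op(1).
\end{equation}

Let $u_n=\sqrt n(f_n-f_0)$ and fix $\psi\in\Phi_0$. By the definition of $R$,
\[
J_n(f_n-f_0)+\ip\psi{u_n}\ge-Q_n(\gamma_n+\psi).
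\]
Together with \eqref{e:J}, this yields $\ip\psi{u_n+A\gamma_n}\ge-Q(\psi)-\op(1)$. Replacing $\psi$ by $\pm\sigma\psi$ with $\sigma$ arbitrarily small, we get $\ip\psi{u_n+A\gamma_n}=\op(1)$. Since $\Pi\Phi_0=L$ and $u_n-\Pi u_n=\op(1)$, this proves \eqref{e:an}. Finally,
\[
nP(f_n-f_0)=J_n(f_n-f_0)-\ip{\gamma_n}{u_n}=Q(\gamma_n)+\op(1),
\]
which is \eqref{e:chi}.
\end{proof}

\section{Polymeans in finite-dimensional metric spaces}\label{s:A}

Throughout this section, $M$ is compact, $\alpha>0$, and $\nu$ is a non-atomic probability measure such that, for some $c>0$ and $D\ge1$,
\begin{equation}\label{e:mass}
\nu(B(x,r))\ge cr^D,\qquad x\in M,\quad 0<r\le1.
\end{equation}
Such a measure exists on every compact space of finite upper box dimension without isolated points. To construct one, place a non-atomic probability measure in each ball of a minimal $2^{-k}$-cover, average over the balls, and sum over $k\ge1$ with weights $2^{-k}$.

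\begin{definition}[Dirichlet process {\cite{Ferguson}}]\label{d:dp}
Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process. Let $E_i$ be standard exponential variables and $x_i$ be $\nu$-distributed points, all independent of each other and of the $T_i$. Put
\[
a_i=\exp(-T_i/\alpha),\qquad w_i=a_iE_i,\qquad P=\frac{\sum_iw_i\delta_{x_i}}{\sum_iw_i}.
\]
The law of $P$ is the \emph{Dirichlet process} with parameter $\alpha\nu$.
\end{definition}

This is the series representation of \cite{Bondesson}. It agrees with Ferguson's construction because the $w_i$ form a Poisson process with intensity $\alpha t^{-1}e^{-t}dt$.

\begin{theorem}[Asymptotic normality in metric spaces]\label{t:A}
Let $M$ be compact, and let $\nu$ be non-atomic and satisfy \eqref{e:mass}. Fix $p\ge1$, $q\ge1$, and $\alpha>0$. For almost every $P$ under the Dirichlet process with parameter $\alpha\nu$, the $q$-means are asymptotically normal at $P$ with rank at most $qD$.
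\end{theorem}

The proof follows three lemmas. After rescaling, $M$ has diameter at most one. Then $\K$ is a compact set of $p$-Lipschitz functions with values in $[0,1]$. By \eqref{e:mass} and \eqref{e:lip}, it has $\delta$-nets of size $O(\delta^{-qD})$ in the supremum norm. These are the only properties of profiles that we use.

For $w\in\ell^1$, write $w(f)=\sum_iw_if(x_i)$ and
\[
V(w)=\min_{f\in\K}w(f).
\]
The function $V$ is concave, and $f(x_i)$ is a supergradient of $V$ in the variable $w_i$ for every minimizer $f$. Each $w_i$ has a density given all other weights and the points. So almost surely all partial derivatives of $V$ exist at $w$, and all minimizers agree on the dense set $\{x_i\}$. Hence the minimizer $f_0$ is almost surely unique.

The first lemma says that two profiles which nearly agree at the first $k$ atoms can disagree at very few of the next $3k$. Its proof is the double-sample argument of Vapnik and Chervonenkis \cite{VC}.

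\begin{lemma}[Sparse disagreement]\label{l:sparse}
Almost surely, the following holds for all large $k$.
\begin{enumerate}
\item The points $x_1,\dots,x_k$ form a $k^{-1/(2D)}$-net in $M$.
\item If $g\in\K-\K$ and $|g(x_i)|\le k^{-6}$ for all $i\le k$, then $|g(x_i)|>5k^{-6}$ for at most $C\log k$ indices $i\le4k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:mass} and a union bound, (1) fails with probability $O(\sqrt k\exp(-c'\sqrt k))$. For (2), put $\delta=k^{-6}$ and fix a $\delta$-net of $\K$ of size polynomial in $k$. Each $g$ is within $2\delta$ of a difference $\tilde g$ of two net elements. Under the hypothesis of (2), the set $\{|\tilde g|>3\delta\}$ contains none of $x_1,\dots,x_k$, and it contains $\{|g|>5\delta\}$. By exchangeability, a fixed set contains at least $j$ of the first $4k$ points but none of the first $k$ with probability at most $(3/4)^j$. Take $j\ge C\log k$ with $C$ large, sum over $\tilde g$, and apply the Borel--Cantelli lemma.
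\end{proof}

\begin{lemma}[Difference quotients of monotone functions]\label{l:max}
Let $\psi\colon(0,\infty)\to[0,1]$ be monotone. Put $\bar s=\min(s,1)$ and
\[
B(s)=\bar s\sup_{0<|\sigma|\le\bar s/2}\frac{|\psi(s+\sigma)-\psi(s)|}{|\sigma|}.
\]
If $E$ is standard exponential, then $\E\sqrt{B(E)}\le C\,\E\sqrt{|\psi(E)-b|}$ for every $b\in\R$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $I_j=[2^j,2^{j+1}]$ for $j<0$ and $I_j=[j+1,j+2]$ for $j\ge0$. Let $\Delta_j$ be the oscillation of $\psi$ on $I_{j-1}\cup I_j\cup I_{j+1}$. For $s\in I_j$, only these three intervals enter the definition of $B(s)$, and $\bar s\le2|I_j|$. The Hardy--Littlewood inequality for the measure $|d\psi|$ gives
\[
|\{s\in I_j:B(s)>\lambda\}|\le C|I_j|\Delta_j/\lambda,
\qquad\text{hence}\qquad
\int_{I_j}\sqrt B\le C|I_j|\sqrt{\Delta_j}.
\]
By monotonicity, $\sqrt{\Delta_j}\le\sqrt{|\psi(s')-b|}+\sqrt{|\psi(s'')-b|}$ for all $s'\in I_{j-2}$ and $s''\in I_{j+2}$. On five consecutive intervals, both the lengths and the values of the exponential density are comparable. Average over $s',s''$ and sum over $j$.
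\end{proof}

The next lemma supplies the uniformity that Alexandrov's theorem lacks. For $\eta>0$, let $\mathcal G(\eta)$ be the set of all $g\in\operatorname{conv}\K-f_0$ with $w(g)\le\eta$, and put
\[
\omega_i(\eta)=\sup_{g\in\mathcal G(\eta)}|g(x_i)|.
\]

\begin{lemma}[Uniform quadratic growth]\label{l:growth}
Almost surely, $\omega_i(\eta)=O(\sqrt\eta)$ as $\eta\to0$ for every $i$, and
\[
\lim_{k\to\infty}\limsup_{\eta\to0}\ \eta^{-1/2}\sum_{i>k}\sqrt{w_i}\,\omega_i(\eta)=0.
\]
\end{lemma}

\begin{proof}
We condition on the points $x_i$ and the times $T_i$. We may assume that Lemma~\ref{l:sparse} holds, that $T_i/i\to1$, and that $[l,l+1]$ contains $O(\log l)$ of the $T_i$ as $l\to\infty$.

\emph{Step 1: one atom at a time.} Let $\psi_i(s)$ be the right derivative of $V$ in its $i$-th variable at the value $a_is$, with the other weights fixed. It is non-increasing with values in $[0,1]$, and $\psi_i(E_i)=f_0(x_i)$. Let $B_i$ be the quantity $B(E_i)$ of Lemma~\ref{l:max} for $\psi_i$. That lemma gives $\E\sqrt{B_i}\le C$. Put $m_i=a_i\min(E_i,1)$. Integrating $\psi_i$ gives, for $|\sigma|\le1/2$ and the $i$-th unit vector $e_i$,
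\[
V(w+\sigma m_ie_i)\ge V(w)+\sigma m_if_0(x_i)-m_iB_i\sigma^2/2.
\]
For $g\in\mathcal G(\eta)$, the left-hand side is at most $V(w)+\eta+\sigma m_i(f_0+g)(x_i)$. Hence $|g(x_i)|\le\eta/(\sigma m_i)+B_i\sigma/2$ for $0<\sigma\le1/2$. Optimizing over $\sigma$ yields
\begin{equation}\label{e:huber}
\omega_i(\eta)\le\sqrt{2B_i\eta/m_i}+4\eta/m_i,\qquad\eta>0.
\end{equation}
This proves the first claim.

\emph{Step 2: summability of $\sqrt{B_i}$.} Fix a large $k$. Define $w'$ by replacing all $E_i$ with $i>2k$ by independent copies. Let $f_0'$ be the minimizer for $w'$, and let $g=f_0'-f_0$. Since $w'(g)\le0$, we have $w(g)\le\|w-w'\|_1$. Moreover,
\[
\E\|w-w'\|_1\le\sum_{i>2k}a_i\le a_k\exp(-k/(2\alpha)).
\]
By Markov's inequality, outside an event of probability $O(k^{-3})$ we have
\[
\|w-w'\|_1\le k^4a_k\exp(-k/(2\alpha)),\qquad B_i\le k^8,\qquad m_i\ge k^{-4}a_k\qquad(i\le k).
\]
In that case \eqref{e:huber} gives $|g(x_i)|\le k^{-6}$ for all $i\le k$. Part (1) of Lemma~\ref{l:sparse} then gives $\|g\|_\infty\le Ck^{-1/(2D)}$, and part (2) applies as well. Consequently,
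\[
\sum_{2k<i\le4k}\E\sqrt{|f_0(x_i)-f_0'(x_i)|}\le Ck^{-1/(4D)}\log k+Ck^{-2}.
\]
For $i>2k$, neither $\psi_i$ nor $b=f_0'(x_i)$ depends on $E_i$. We apply Lemma~\ref{l:max} conditionally on all other variables and obtain
\[
\sum_{2k<i\le4k}\E\sqrt{B_i}=O(k^{-1/(5D)}).
\]
Summing over dyadic $k$ shows that $\sum_i\sqrt{B_i\log(i+1)}<\infty$ almost surely. Also, almost surely, $i^{-2}\le E_i\le2\log i$ for large $i$. Since $w_i/m_i=\max(E_i,1)$, we conclude that
\begin{equation}\label{e:sumB}
\sum_i\sqrt{B_iw_i/m_i}<\infty.
\end{equation}

\emph{Step 3: the linear term in \eqref{e:huber}.} Fix a realization with the above properties; constants may now depend on it. Let $\eta$ be small and $\ell=\log(1/\eta)$. As $\log(1/m_i)=O(i)$, there is $c'>0$ such that $m_i\ge\sqrt\eta$ for $i\le c'\ell$. The $B_i$ are bounded, so $\omega_i(\eta)\le C\eta^{1/4}$ for these $i$. Functions in $\mathcal G(\eta)$ are $2p$-Lipschitz. Thus, Lemma~\ref{l:sparse}(1) gives
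\[
\omega_i(\eta)\le\theta:=C\ell^{-1/(2D)}\qquad\text{for all }i.
\]
Combining this with \eqref{e:huber},
\[
\sum_{i>k}\sqrt{w_i}\,\omega_i(\eta)\le\sqrt{2\eta}\sum_{i>k}\sqrt{B_iw_i/m_i}+\sum_i\sqrt{w_i}\,\min(4\eta/m_i,\theta).
\]
By \eqref{e:sumB}, it remains to show that the last sum is $o(\sqrt\eta)$.

If $2^{-l-1}<m_i\le2^{-l}$, then $i=O(l+1)$, and $T_i$ lies within $O(\log(l+2))$ of $\alpha l\log2$. There are $O(\log^2(l+2))$ such indices, and each satisfies $w_i\le C2^{-l}\log(l+2)$. The last sum is therefore at most
\[
C\sum_{l\ge0}\log^3(l+2)\,\min(\eta2^{l/2},\theta2^{-l/2})\le C\sqrt{\eta\theta}\,\log^3\ell=o(\sqrt\eta).
\]
Here we used that the minimum decays geometrically on both sides of $l=\log_2(\theta/\eta)=O(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:A}]
We verify the conditions of Theorem~\ref{t:crit}. The $x_i$ are distinct because $\nu$ is non-atomic. Let $\Phi$ be the span of their indicator functions, which is dense in $L^2(P)$.

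\emph{Condition (1).} Given the $x_i$, the $T_i$, and the remaining weights, the vector $(w_1,\dots,w_k)$ has a density. By Theorem~\ref{t:real}(1) and Fubini's theorem, $V$ almost surely has a second-order expansion at $w$ in its first $k$ variables, for every $k$. For $\ph\in\Phi$ and $h_i=\ph(x_i)w_i$,
\[
\|w\|_1\,R(s\ph)=V(w)+s\,h(f_0)-V(w+sh).
\]
This proves (1).

\emph{Condition (2).} By Lemma~\ref{l:growth}, an admissible sequence is bounded at each atom, and its tails in $L^2(P)$ are asymptotically uniformly small. So it has a convergent subsequence.

We claim that $Q$ has rank at most $qD$ almost surely. Otherwise, some principal minor of order $r>qD$ of the Hessian of $V$ is non-zero with positive probability. By Fubini's theorem, we can fix all variables except the corresponding $r$ weights so that the minor is non-zero on a set of positive measure in $\R^r$. By Theorem~\ref{t:real}(1), the gradients of $V$ in these variables then fill a set of positive measure. But they lie in a Lipschitz image of $\K$, which has Hausdorff dimension at most $qD$. This contradiction proves the claim. By \eqref{e:ker}, $L$ is orthogonal to the kernel of $Q$. Since $\Phi$ is dense, $L$ embeds into the dual of $\Phi/\ker Q$. Hence $\dim L\le qD$, and (2) holds.

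\emph{Condition (3).} By \eqref{e:var}, $\E|(P_n-P)(\{x_i\})|\le C\sqrt{w_i/n}$. Let $\chi_k$ be the indicator function of $\{x_i:i>k\}$. Then
\begin{equation}\label{e:tail}
\E\sup_{g\in\mathcal G(\eta)}|(P_n-P)(\chi_kg)|\le Cn^{-1/2}\sum_{i>k}\sqrt{w_i}\,\omega_i(\eta).
\end{equation}
For $k=0$ and small $\eta$, the right-hand side is at most $C\sqrt{\eta/n}$. If $w(f_n-f_0)>\eta$, then a suitable positive multiple $g$ of $f_n-f_0$ lies in $\mathcal G(\eta)$ and satisfies $w(g)=\eta$ and $P_ng\le0$. By \eqref{e:tail} and Markov's inequality, this has probability at most $C/\sqrt{n\eta}$. Hence $P(f_n-f_0)=\Op(1/n)$.

Finally, for $u\in S_n(c)$ write
\[
u-\Pi u=(1-\chi_k)(u-\Pi u)+\chi_ku-\chi_k\Pi u.
\]
We bound the expected supremum of $|\G_n|$ over each of the three terms. For the first, it tends to zero as $n\to\infty$ with $k$ fixed, by \eqref{e:flat} and \eqref{e:var}. For the second, its upper limit in $n$ tends to zero as $k\to\infty$, by \eqref{e:tail} and Lemma~\ref{l:growth}. For the third, it is at most $C\sum_l\|\chi_kv_l\|$ for an orthonormal basis $v_l$ of $L$, and this also tends to zero as $k\to\infty$. This proves (3).
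\end{proof}

The theorem can be read as a CLT for an exchangeable sequence, which needs none of the additional conditions of \cite[Corollary~7.7]{HMPS}.

\begin{corollary}[P\'olya sequences]
Under the assumptions of Theorem~\ref{t:A}, let $X_{n+1}$ have conditional law $(\alpha\nu+\sum_{i\le n}\delta_{X_i})/(\alpha+n)$ given $X_1,\dots,X_n$. Let $P$ be the limit of the empirical laws. Then almost surely, conditionally on $P$, the empirical $q$-means satisfy \eqref{e:an} and \eqref{e:chi}. Their distances to any finitely many atoms of $P$ other than the population centers are jointly asymptotically normal at rate $\sqrt n$.
\end{corollary}

\begin{proof}
By \cite{BM}, $P$ is a Dirichlet process, and the $X_i$ are conditionally independent with law $P$. Evaluation at an atom is continuous on $L^2(P)$, so the last claim follows from the delta method.
\end{proof}

In this generality, profiles cannot be replaced by the distance between centers.

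\begin{example}[Slow convergence of centers]
Under the assumptions of Theorem~\ref{t:A}, the distance between the empirical and population means can be of order $n^{-1/4}$ for almost every $P$.
\end{example}

\begin{proof}
Take $M=[0,1]$ with $d(x,y)=|x-y|^{1/2}$ and Lebesgue measure, and let $p=4$ and $q=1$. The mean is then the arithmetic mean.
\end{proof}

\section{Perturbations of arbitrary distributions}\label{s:B}

Throughout this section, $M$ is a proper path-metric space with more than one point.

\begin{definition}[First-order regularity]\label{d:reg}
The space $M$ is \emph{first-order regular} if every $z\in M$ has a doubling neighborhood and the following two properties.
\begin{enumerate}
\item If $0<\ep_m\to0$ and $d(y_m,z)=O(\ep_m)$, then a subsequence of the functions $(d(\cdot,y_m)-d(\cdot,z))/\ep_m$ converges pointwise on $M$. The limits are called \emph{tangent functions} at $z$.
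\item If $\tau\ne\tau'$ are tangent functions at $z$, then every neighborhood of $z$ contains a non-empty open set on which $\tau-\tau'$ is everywhere positive or everywhere negative.
\end{enumerate}
\end{definition}

Tangent functions are not required to form a vector space, and no second-order condition is imposed.

\begin{definition}[Random perturbations]\label{d:probe}
Fix compactly supported probability measures $\mu_1,\mu_2,\dots$ such that every non-empty open set contains the support of one of them. Fix $b_j>0$ with $\sum_jb_j\,\mu_j(F^2)<\infty$, where $F$ is as in \eqref{e:lip}. For a distribution $P_*$ and $t\in\prod_j(0,b_j)$, put
\[
\mu^t=P_*+\sum_jt_j\mu_j,\qquad P^t=\mu^t/\mu^t(M).
\]
\emph{Almost every $t$} refers to the product of the uniform distributions on $(0,b_j)$.
\end{definition}

The perturbation can be made arbitrarily small in total variation. The $\mu_j$ may be Dirac measures. They may also have densities with respect to a reference measure of full support, in which case $P^t$ has a density whenever $P_*$ does.

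\begin{theorem}[Asymptotic normality after perturbation]\label{t:B}
Let $M$ be first-order regular, let $p\ge1$ and $q\ge1$, and let $P_*$ be any distribution with a finite moment of order $2p$. For almost every $t$, the $q$-means are asymptotically normal at $P^t$, and the empirical centers lie within distance $\Op(n^{-1/2})$ of the population centers.
\end{theorem}

\begin{proof}
\emph{Step 1: reweighting.} The function $V(t)=\min_{f\in\K}\mu^t(f)$ is concave. By Theorem~\ref{t:real}(1) and Fubini's theorem, for almost every $t$ it has a second-order expansion at $t$ in its first $k$ variables, for every $k$. Call such $t$ good. Fix a good $t$ and write $P=P^t$.

All minimizers $f$ satisfy $\mu_j(f)=\partial_jV(t)$, and the $\mu_j$ separate continuous functions. So the $q$-mean $f_0=f_z$ is unique. For a finitely supported sequence $h$, let $\ph_h=\sum_jh_j\,d\mu_j/d\mu^t$. This function is bounded, and for small $h\in\R^k$,
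\[
\mu^t(M)\,R(\ph_h)=V(t)+\sum_jh_j\,\mu_j(f_0)-V(t+h)=O(|h|^2).
\]
The expansion of $V$ shows that condition (1) of Theorem~\ref{t:crit} holds for $\Phi=\{\ph_h\}$.

\emph{Step 2: tangent profiles.} Let $y^m\in M^q$ and $d(y^m,z)=O(\ep_m)$ with $\ep_m\to0$. Along a subsequence, the $l$-th components define a tangent function $\tau_l$ at $z_l$ for each $l$. Then
\begin{equation}\label{e:u}
\frac{f_{y^m}(x)-f_0(x)}{\ep_m}\to u(x)=p\,\rho(x)^{p-1}\min\{\tau_l(x):d(x,z_l)=\rho(x)\},
\end{equation}
where $\rho=\min_ld(\cdot,z_l)$ and $0^0=1$. By \eqref{e:lip}, the convergence also holds in $L^2(P)$. Let $\T$ be the set of these limits $u$.

The numbers $\mu_j(u)$ determine $(\tau_1,\dots,\tau_q)$, and hence $u$. Indeed, suppose that $\tau_l\ne\tau_l'$. By Definition~\ref{d:reg}(2), $\tau_l-\tau_l'$ has a strict sign on a non-empty open set which omits $z_l$ and on which $z_l$ is the only nearest center. The difference $u-u'$ has the same sign there, and the set contains the support of some $\mu_j$. In particular, $\Phi$ separates the points of $\T$.

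\emph{Step 3: quadratic growth.} There is $c>0$ such that, for $y$ near $z$,
\begin{equation}\label{e:qg}
\|f_y-f_0\|\ge c\,d(y,z),\qquad P(f_y-f_0)\ge c\,d(y,z)^2.
\end{equation}
To see this, take any $y^m\to z$ with $\ep_m=d(y^m,z)>0$, and pass to a subsequence as in Step~2. Then $\max_l\tau_l(z_l)=1$. Since zero is also a tangent function, Step~2 gives $\ph\in\Phi$ with $\ip\ph u=-1$. Thus $u\ne0$. Moreover, \eqref{e:dual} with $s=\sigma\ep_m$ gives
\[
\liminf_m\ep_m^{-2}P(f_{y^m}-f_0)\ge\sigma-\sigma^2Q(\ph),
\]
which is positive for small $\sigma>0$. So neither $\|f_y-f_0\|/d(y,z)$ nor $P(f_y-f_0)/d(y,z)^2$ tends to zero along any sequence $y\to z$, and \eqref{e:qg} follows.

By \eqref{e:qg}, Lemma~\ref{l:cons}, and Step~2, every admissible sequence has a subsequence converging to an element of $\T$.

\emph{Step 4: linearity.} Let $f^s$ be a Borel selection of $q$-means of $P^s$. For small $h\in\R^k$, Lemma~\ref{l:dual} gives $P(f^{t+h}-f_0)\le R(2\ph_h)=O(|h|^2)$. Hence Lemma~\ref{l:cons}, \eqref{e:qg}, and \eqref{e:lip} yield
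\begin{equation}\label{e:calm}
|f^{t+h}-f^t|\le C|h|F.
\end{equation}
This holds at every good $t$, with a constant depending on $t$ and $k$. By Stepanov's theorem, \ref{t:real}(2), for every fixed $x$ and $k$ the function $s\mapsto f^s(x)$ is differentiable in its first $k$ variables at almost every $t$. All $P^t$ have the same null sets. By Fubini's theorem, we may therefore discard a further null set of $t$ and assume that this differentiability holds at $t$ for all $k$ and $P$-almost every $x$. By \eqref{e:calm}, the limit
\[
Uh=\lim_{\ep\downarrow0}(f^{t+\ep h}-f^t)/\ep
\]
then exists in $L^2(P)$ and is linear in $h$. Its range $L_0$ is a linear space consisting of limits of admissible sequences. Thus, $L_0\subseteq L\cap\T$.

\emph{Step 5: condition (2).} Let $u_m\in L_0$ have norm at most one. By the definition of $\T$, there are $y^m\to z$ and $\ep_m\to0$ with $\|(f_{y^m}-f_0)/\ep_m-u_m\|\to0$. By \eqref{e:qg}, $d(y^m,z)=O(\ep_m)$, so a subsequence converges by Step~2. The unit ball of $L_0$ is thus precompact, and $L_0$ is finite-dimensional.

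Wherever it exists, the derivative of the convex function $\ep\mapsto R(\ep\ph_h)$ equals $-\ip{\ph_h}{f^{t+\ep h}-f^t}$. Integrating gives $Q(\ph_h)=-\frac12\ip{\ph_h}{Uh}$. So $\ph_h\perp L_0$ implies $Q(\ph_h)=0$, and then $\ph_h\perp L$ by \eqref{e:ker}.

Now let $u$ be the limit of an admissible sequence. The functional $\ip\cdot u$ on $\Phi$ vanishes on $\Phi\cap L_0^\perp$. By linear algebra, it equals $\ip\cdot{u'}$ for some $u'\in L_0$. Both $u$ and $u'$ belong to $\T$, so $u=u'$ by Step~2. Hence $L=L_0\subseteq\T$, and condition (2) holds.

\emph{Step 6: condition (3).} Small balls around $z$ are uniformly doubling. By \eqref{e:lip} and Theorem~\ref{t:chain},
\[
\E\sup_{d(y,z)\le\delta}|\G_n(f_y-f_0)|\le C\delta
\]
for small $\delta$. Together with \eqref{e:qg} and Lemma~\ref{l:cons}, the rate theorem \cite[Theorem~3.2.5]{VW} shows that the centers converge at rate $n^{-1/2}$. Consequently,
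\[
P(f_n-f_0)\le n^{-1/2}|\G_n(f_n-f_0)|=\Op(1/n).
\]
For large $n$, the elements of $S_n(c)$ have the form $u_y=\sqrt n(f_y-f_0)$ with $d(y,z)\le C/\sqrt n$. The functions $u_y-\Pi u_y$ depend on $y$ in a Lipschitz way for the metric $\sqrt n\,d$. Their Lipschitz envelope is $C(F+\sum_l|v_l|)$, where $v_l$ is an orthonormal basis of $L$. The index set has a $\delta$-net of size $N(\delta)$ independent of $n$. Using \eqref{e:var} on the net and Theorem~\ref{t:chain} for the increments,
\[
\E\sup_{u\in S_n(c)}|\G_n(u-\Pi u)|\le\sqrt2\,N(\delta)\sup_{u\in S_n(c)}\|u-\Pi u\|+C\delta\sqrt{\log(2/\delta)}.
\]
Let $n\to\infty$ using \eqref{e:flat}, and then let $\delta\to0$. Theorem~\ref{t:crit} now applies.
\end{proof}

\section{Gaussian limits in tangent cones}\label{s:cones}

Throughout this section, $M$ is a proper path-metric space with more than one point, of one of the following types:
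\begin{itemize}
\item[(a)] a complete Riemannian manifold;
\item[(b)] a finite-dimensional Alexandrov space of curvature bounded below;
\item[(c)] a geodesically complete space of curvature bounded above;
\item[(d)] a locally finite Euclidean simplicial complex, with no curvature condition.
\end{itemize}
We write $T_z$ for the tangent cone at $z$, $|v-v'|$ for its distance, and $v\cdot v'=|v||v'|\cos\angle(v,v')$. The map $\log_z\colon M\to T_z$ is any Borel choice of initial vectors of minimizing geodesics. For $x\ne z$, let $\Xi_x$ be the set of unit initial directions of minimizing geodesics from $z$ to $x$.

\begin{lemma}[Tangent functions and tangent vectors]\label{l:cone}
The space $M$ is first-order regular. If $\ep_m^{-1}\log_zy_m\to v$, then the associated tangent function is
\[
\tau_v(x)=-\sup_{\xi\in\Xi_x}\xi\cdot v\quad(x\ne z),\qquad\tau_v(z)=|v|.
\]
If $x_0$ is an interior point of a sufficiently short minimizing geodesic from $z$ with direction $\xi$, then $\tau_v$ is continuous at $x_0$, with value $-\xi\cdot v$.
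\end{lemma}

\begin{proof}
We use Theorem~\ref{t:geom}. Bounded sequences in $T_z$ have convergent subsequences. Approximate $v$ by the initial vector $v'$ of a geodesic $\gamma$. Then $d(y_m,\gamma(\ep_m))\le(|v-v'|+o(1))\ep_m$. The first variation formula along $\gamma$ gives the formula for $\tau_v$ as $v'\to v$.

Let $x_m\to x_0$, and let $\gamma_m$ be unit-speed minimizing geodesics from $z$ to $x_m$, with directions $\xi_m$. They converge to the unique minimizing geodesic $\gamma_0$ from $z$ to $x_0$. For small $s$,
\[
s|\xi_m-\xi|\le d(\gamma_m(s),\gamma_0(s))+o(s),
\]
uniformly in $m$. Hence $\xi_m\to\xi$, which proves the continuity claim.

If $\xi\cdot v=\xi\cdot v'$ for all geodesic directions $\xi$, then by density $|v|^2=v\cdot v'=|v'|^2$, so $v=v'$. Therefore distinct tangent functions differ at common points of continuity arbitrarily close to $z$. This is Definition~\ref{d:reg}(2).
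\end{proof}

\begin{theorem}[Asymptotic normality of centers]\label{t:cone}
Let $M$ be of type \textup{(a)--(d)}, and let $p$, $q$, and $P_*$ be as in Theorem~\ref{t:B}. For almost every $t$, the following holds. Let $z$ be the centers of the $q$-mean of $P^t$, and let $\hat z_n$ be the centers of an empirical $q$-mean, labeled accordingly. Then $T=\prod_lT_{z_l}$ contains a subcone $W$ isometric to $\R^r$, where $r$ is the rank, and
\[
\big(\sqrt n\,\log_{z_l}\hat z_{n,l}\big)_{l\le q}
\]
converges in law in $T$ to a centered Gaussian vector with support $W$.
\end{theorem}

\begin{proof}
For $v=(v^1,\dots,v^q)\in T$, let $\Lambda v$ be the function $u$ in \eqref{e:u} with $\tau_l=\tau_{v^l}$. The map $\Lambda\colon T\to L^2(P^t)$ is continuous and positively homogeneous, with image $\T$. It is injective by Lemma~\ref{l:cone} and Step~2 of the preceding proof. Since the unit sphere of $T$ is compact, $\Lambda$ is proper. It is thus a homeomorphism onto its closed image. Put $W=\Lambda^{-1}(L)$, and transport the linear structure of $L$ to $W$.

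Let $\xi$ be a geodesic direction at $z_l$. Choose $x_0$ as in Lemma~\ref{l:cone}, so close to $z_l$ that $z_l$ is its only nearest center. Along measures $\mu_j$ whose supports shrink to $x_0$,
\[
\mu_j(\Lambda v)\to-p\,d(x_0,z_l)^{p-1}\,\xi\cdot v^l.
\]
Hence $v\mapsto\xi\cdot v^l$ is linear on $W$. By density, this holds for all $\xi\in T_{z_l}$. It follows that $\sum_lv^l\cdot\tilde v^l$ is a bilinear inner product on $W$. By the law of cosines, it induces the distance of $T$. So $W$ is Euclidean.

The vectors $Y_n=(\sqrt n\log_{z_l}\hat z_{n,l})_l$ are tight by Theorem~\ref{t:B}. By \eqref{e:u} and compactness of bounded closed sets in $T$, we have $\|\Lambda Y_n-\sqrt n(f_n-f_0)\|=\op(1)$. Thus, $\Lambda Y_n$ converges in law to a centered Gaussian vector with support $L$. Applying $\Lambda^{-1}$ completes the proof.
\end{proof}

On a spider, for instance, $W$ is a point when the mean sticks to the vertex and a line when the mean lies on a leg. The intermediate non-Gaussian limit of \cite{Sticky} occurs only for a null set of $t$. Under a lower curvature bound, no degeneracy remains. The regularity assertion below is closely related to the flatness results for barycenters in \cite{LPRS}.

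\begin{corollary}[Alexandrov spaces]\label{c:alex}
In Theorem~\ref{t:cone}, let $M$ be an $m$-dimensional Alexandrov space of curvature bounded below, and let $p\ge2$. For almost every $t$, each $T_{z_l}$ is isometric to $\R^m$, and the limit is a non-degenerate Gaussian vector in $\R^{qm}$.
\end{corollary}

\begin{proof}
Write $P=P^t$, and consider $v\in T$ whose only non-zero component is a unit vector $v^l$. Minimality gives $P(\Lambda v)\ge0$. On the set where $z_l$ is a nearest center, $\Lambda v\le p\rho^{p-1}\tau_{v^l}$, and elsewhere $\Lambda v=0$. By the Bishop--Gromov inequality on the space of directions, the volume average of $\xi\cdot v^l$ over $v^l$ is non-negative for each $\xi$. For $m=1$ this is immediate. Hence the average of $P(\Lambda v)$ is non-positive, and continuity gives $P(\Lambda v)=0$ for all such $v$.

Suppose that $v^l$ is a geodesic direction, and obtain $y$ from $z$ by moving $z_l$ a distance $\ep$ along this geodesic. Toponogov's hinge comparison gives, for $p\ge2$,
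\[
f_y-f_0\le\ep\Lambda v+C\ep^2F.
\]
Thus, $P(f_y-f_0)=O(\ep^2)$, and $\Lambda v\in L$. By density, $W$ contains each factor $T_{z_l}$. The maps $v\mapsto\xi\cdot v^l$ are linear on $W$ and determine $v$. So the sum in $W$ of vectors from different factors is the corresponding tuple, and $W=T$. Each factor is a linear subspace of $W$ and has Hausdorff dimension $m$.
\end{proof}

\appendix
\section{}

\begin{theorem}[Alexandrov and Stepanov {\cite{EG,Federer}}]\label{t:real}
Let $\Omega\subseteq\R^k$ be open and convex.
\begin{enumerate}
\item A concave function on $\Omega$ has a second-order Taylor expansion at almost every point. If its Hessian is invertible on a set of positive measure, then the image of its gradient has positive measure.
\item A function $\psi\colon\Omega\to\R$ is differentiable at almost every point $t$ at which $\psi(t+h)-\psi(t)=O(|h|)$.
\end{enumerate}
\end{theorem}

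The second assertion in (1) follows from the area formula, since the gradient is approximately differentiable almost everywhere, with the Hessian as its derivative.

\begin{theorem}[Maximal inequality {\cite[Sections~2.2, 2.3, 2.14]{VW}}]\label{t:chain}
Let $(Y,\varrho)$ be a bounded metric space with $\delta$-nets of size at most $(K/\delta)^s$ for $0<\delta\le1$. Suppose that $|g_y-g_{y'}|\le\varrho(y,y')H$ with $H\in L^2(P)$. Then, for $0<\delta\le1$,
\[
\E\sup_{\varrho(y,y')\le\delta}|\G_n(g_y-g_{y'})|\le C(K,s)\,\|H\|\,\delta\sqrt{\log(2/\delta)}.
\]
\end{theorem}

For the empirical law, this is symmetrization followed by Dudley's entropy bound. For the bootstrap, apply it once to the original sample and once conditionally on that sample.

\begin{theorem}[First-order geometry]\label{t:geom}
Let $M$ be of type \textup{(a)--(d)} as in Section~\ref{s:cones}, and let $z\in M$.
\begin{enumerate}
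\item The point $z$ has a doubling neighborhood. Its space of directions is compact, and geodesic directions are dense in it.
\item There is $r_z>0$ such that every proper initial segment of a minimizing geodesic from $z$ of length at most $r_z$ is the only minimizing geodesic between its end points.
\item As $y,y'\to z$, we have $|\log_zy-\log_zy'|=d(y,y')+o(d(y,z)+d(y',z))$.
\item For $x\ne z$ and a geodesic $\gamma$ from $z$ with initial vector $v$,
\[
d(x,\gamma(\ep))=d(x,z)-\ep\sup_{\xi\in\Xi_x}\xi\cdot v+o(\ep)\qquad(\ep\downarrow0).
\]
\end{enumerate}
\end{theorem}

Type (a) is classical. For (b), see \cite[Sections~4.5, 4.6 and Chapter~10]{BBI}. For (c), see \cite[Sections~4.5, 4.6]{BBI} and \cite[Section~5]{LN}. For (d), a small ball around $z$ is isometric to a ball in $T_z$ \cite[Chapter~I.7]{BH}. Part (4) then follows from the law of cosines, by minimizing over the point at which a path to $x$ leaves this ball.

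\end{document}
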